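# Almost Sure Stability of Probabilistic Piecewise Constant Derivative Systems Is Undecidable in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Das and Prabhakar decided almost sure stability of planar *Probabilistic Piecewise Constant Derivative Systems (PPCD)* under irreducibility and aperiodicity assumptions, and proposed extending the analysis to higher dimensions. We prove that the problem is undecidable in dimension three. This holds for a robot that has a fixed heading in each of seven octants and, on entering the remaining one, draws one of finitely many headings independently of its past. These headings can be arbitrarily close to each other. They and the initial state can be fixed in advance, so that the only input is a pair of rational numbers on which the probabilities depend affinely. All instances then have the same executions. Their growth rate is computable to any precision, but no algorithm tells whether it is negative or exactly zero. If the whole error distribution is the input, undecidability persists when one of the two heading parameters has a continuous density. The proof runs a counter machine in the Fourier coefficients of a self-similar measure on the line.

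## 1 Introduction

A stochastic hybrid system is almost surely stable if its executions tend to the equilibrium with probability one. PPCDs are among the simplest models in which this question arises. The state moves along a straight line inside a polyhedral cone, and a new mode is drawn at random whenever it reaches a facet. Das and Prabhakar [8] showed that a planar PPCD has an exact finite quotient, which is a Markov chain with weighted edges. If this chain is irreducible and aperiodic, the system is almost surely stable iff the stationary mean of the weights, called the *effective weight*, is negative. They proposed to treat higher dimensions through Markov decision processes, and later obtained in this way a sufficient condition for stability in expectation [9].

We show that there is no exact algorithm in dimension three. In particular, no computable reduction to a finite model with a decidable convergence problem can be both sound and complete. The obstruction already appears when the case study of [8], a robot with a faulty actuator on the four quadrants, is moved to the eight octants. Our main result (Theorem 6) holds under all of the following restrictions together.

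- The heading is random in only one octant. It is drawn independently at each visit, and the errors are as small as we wish.
- The finite set of headings and the initial state are fixed. Only the probabilities vary, in an affine family with two parameters, and they all stay positive.
- No execution meets a coordinate axis, so no convention about simultaneous guards is involved.
- The direction from the origin to the robot, observed once per lap, follows a uniformly contracting recursion whose stationary distribution has a bounded density.

For these robots, two is the least possible number of parameters (Proposition 2). If the whole error distribution is the input, undecidability also holds when one of the two heading parameters has a continuous density (Theorem 7).

The planar criterion itself survives. The robot has an effective weight $W$, it is almost surely stable iff $W<0$, and for finitely many headings $W$ can be approximated to any precision. The undecidable question is whether $W<0$ or $W=0$.

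Since all instances of Theorem 6 have the same executions, the proof cannot turn on the existence of an execution that simulates a halting computation. We place the computation in the stationary distribution. The direction of the robot obeys a recursion $X\mapsto X/\alpha+B$, and $W$ is determined by the stationary probability that $X<0$. Division by $\alpha$ carries a Fourier coefficient from frequency $k$ to frequency $\alpha k$. Adding a uniformly random element of $\{0,1/a,\dots,(a-1)/a\}$ preserves the coefficient at an integer $k$ if $a$ divides $k$, and erases it otherwise. So the noise can multiply frequencies by fractions and test them for divisibility, which is enough to run a counter machine. Zero tests require negative masses, which we absorb in a uniform background noise that is invisible at the relevant frequencies. Finally, all unfinished computations are made to cancel exactly in the Fourier series for $\Pr(X<0)$. As a by-product, it is undecidable whether a self-similar measure with rational data and bounded density gives the negative half-line mass greater than $1/2$ (Theorem 4).

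Section 2 reviews earlier work, Section 3 describes the robot, and Section 4 collects definitions. Section 5 builds stationary distributions from counter machines. Section 6 applies them to PPCDs, and Section 7 concludes. Two auxiliary proofs are in the Appendix.

## 2 Related Work

Reachability for deterministic piecewise constant derivative systems is decidable in the plane and undecidable in dimension three [1]. The regions there are arbitrary polyhedra. With cones, one of the three dimensions is a scale that no guard can observe. Prabhakar and Viswanathan [16] proved that stability of rectangular switched systems is decidable with two variables and undecidable with five. Stability is also undecidable for planar piecewise affine maps [4] and for constrained random walks [11]. Tsitsiklis and Blondel [19] derived the uncomputability of Lyapunov exponents from matrix mortality.

The closest low-dimensional result is due to Quartz, Shevchenko, De Sterck and Liu [17]. They proved that mortality of $2\times2$ integer matrices is undecidable, by way of exact reachability on the rational projective line. Facets of cones in $\mathbb R^3$ are two-dimensional, so one expects their theorem to give undecidability results for three-dimensional PPCDs with an unrestricted mode structure. Exact reachability, however, depends only on which transitions have positive probability. It does not distinguish between the instances of Theorem 6, and in Theorem 7 any prescribed direction is reached with probability zero.

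Braverman, Grigo and Rojas [6] showed that noise typically makes invariant measures computable. Our results are consistent with this, since they concern an exact comparison. Bertrand et al. [3] approximate threshold probabilities of discounted sums in Markov chains and ask whether these can be computed exactly. Theorem 4 concerns a discounted sum whose discount factor is redrawn at every step, and makes no claim about a constant factor.

Several ingredients of our proof have precedents. Storing counters in prime exponents and programming with fractions are due to Minsky [14] and Conway [7]. An extra prime that makes instructions increase the stored number is also used in [17]. Grabowski [12], building on Austin [2], used Pontryagin duality to embed Turing machines in group rings, which is the nearest precedent we know for computing on the Fourier side. The relations between dilations and averages over rational rotations are those of the Bost–Connes algebra [5]. Erasing Fourier coefficients by uniform noise is the principle of dithering [18].

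## 3 Case Study: Spatial robot with a faulty actuator

A robot moves in $\mathbb R^3$ and should approach the origin. It changes its heading whenever it passes from one octant to another, as in Table 1. Its speed does not affect the switching points, so we do not normalize the headings.

| Octant | Signs | Heading | Octant | Signs | Heading |
|---|---|---|---|---|---|
| $R_1$ | $(+,+,-)$ | $(-1,1,1)$ | $R_5$ | $(+,+,+)$ | $(0,-1,1)$ |
| $R_2$ | $(-,+,-)$ | $(-1,-1,0)$ | $R_6$ | $(+,-,+)$ | $(-9,-1,0)$ |
| $R_3$ | $(-,-,-)$ | $(1,-1,-1)$ | $R_7$ | $(-,-,+)$ | $(-1,0,-9)$ |
| $R_4$ | $(+,-,-)$ | $v(\alpha,b)$ | $R_8$ | $(-,+,+)$ | $(1,-1,-1)$ |

**Table 1.** Headings of the robot.

The actuator is faulty only in $R_4$, where the heading is
$$v(\alpha,b)=(\alpha,\ 1,\ 1-\alpha-\alpha b).$$
The intended heading is $v(3,0)=(3,1,-2)$. At each entry to $R_4$, the pair $(\alpha,b)$ is drawn independently from an *error law*, by which we mean a probability distribution on $[11/4,13/4]\times[-1/4,1/4]$. An error law is *$\varepsilon$-small* if its support lies in $(3-\varepsilon,3+\varepsilon)\times(-\varepsilon,\varepsilon)$. Throughout the paper, $\varepsilon$ is a rational number in $(0,1/4]$.

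The robot starts by entering $R_1$ through the open facet $\Phi=\{(r,0,-h): r,h>0\}$. If $h>r$, it returns to $\Phi$ through $R_1,R_2,R_3,R_4$, and $r$ is multiplied by about $3$. If $h<r$, it returns through $R_1,R_5,R_6,R_7,R_3,R_4$, and $r$ is multiplied by about $1/3$. It never enters $R_8$. Stability thus depends on how often each route is taken.

## 4 Preliminaries

We write $[P]$ for the number that is $1$ if the statement $P$ holds and $0$ otherwise, and $\delta_a$ for the unit mass at $a$. Let $\mathbf e(u)=\exp(2\pi i u)$. The Fourier transform of a finite signed measure $w$ on $\mathbb R$ is $\widehat w(u)=\int \mathbf e(uy)\,dw(y)$. For an integer $k$, let $\chi(k)=\sin(\pi k/2)$. This function is completely multiplicative and vanishes on even numbers. A set is *$\Sigma^0_1$-complete* if it is recursively enumerable and the halting problem many-one reduces to it.

### 4.1 Random Affine Recursions

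**Definition 1 (Recursion Law).** A recursion law is a distribution $\rho$ of a pair $(\alpha,B)$ of real numbers, with bounded support and $\alpha\ge 5/2$. Given independent pairs $(\alpha_n,B_n)_{n\in\mathbb Z}$ with law $\rho$, put
$$X_n=B_n+\frac{B_{n-1}}{\alpha_n}+\frac{B_{n-2}}{\alpha_n\alpha_{n-1}}+\cdots .$$
The common law $\mu$ of the $X_n$ is the *stationary distribution* of $\rho$. We write $p^-(\rho)=\mu((-\infty,0))$.

We have $X_n=X_{n-1}/\alpha_n+B_n$, where $X_{n-1}$ is independent of $(\alpha_n,B_n)$. Hence
$$\widehat\mu(u)=\int \mathbf e(uB)\,\widehat\mu(u/\alpha)\,d\rho(\alpha,B). \tag{1}$$
Also $|X_n|\le\frac53\sup|B|$. The sequence $(\alpha_n,B_n,X_n)$ is stationary and ergodic, being a factor of an i.i.d. sequence. Multiplying $B$ by a positive constant multiplies $X_n$ by that constant and leaves $p^-$ unchanged. When $\rho$ has finite support, $\mu$ is called a *self-similar measure*.

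We call $\rho$ *regular* if there are $C,\gamma>0$ such that $\mu(I)\le C|I|^\gamma$ for every interval $I$. A finite set of pairs $(\alpha,B)$ is *nondegenerate* if the maps $y\mapsto y/\alpha+B$ have no common fixed point. The next proposition uses standard arguments (compare [10] for regularity and [15] for analyticity), and is proved in the Appendix.

**Proposition 1.** *Let $S$ be a finite nondegenerate set of rational pairs with $\alpha\geq5/2$. Every recursion law $\rho$ with support exactly $S$ is regular. On these laws, $p^-(\rho)$ is a real-analytic function of the probability vector. If the probabilities are rational, $p^-(\rho)$ can be computed from $\rho$ to any given precision.*

For the case of zero effective weight we use the following result.

**Theorem 1 (Kesten [13]).** *Let $Z_1,Z_2,\dots$ be a bounded stationary sequence of random variables. Almost everywhere on the event $\{Z_1+\dots+Z_n\to+\infty\}$, we have $\liminf_n (Z_1+\dots+Z_n)/n>0$.*

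### 4.2 Weighted Counter Automata

**Definition 2 (Counter Automaton).** A counter automaton $\mathcal A$ has finitely many states, counters and transitions. It has an initial state $q_{in}$ without incoming transitions and an accepting state $q_{acc}\ne q_{in}$ without outgoing transitions. A transition is a triple $(q,\mathit{op},q')$, where $\mathit{op}$ is $\mathsf{nop}$, $\mathsf{inc}_\kappa$, $\mathsf{dec}_\kappa$ or $\mathsf{zero}_\kappa$ for a counter $\kappa$. The decrement $\mathsf{dec}_\kappa$ is enabled only if $\kappa$ is positive, and the test $\mathsf{zero}_\kappa$ only if $\kappa$ is zero.

A *run* is a nonempty finite sequence of transitions that can be executed from $q_{in}$ with all counters zero. It is *accepting* if it ends in $q_{acc}$. Deterministic counter programs compute all computable functions, and the existence of an accepting run is undecidable [14].

Suppose each transition $\tau$ has a weight $x_\tau\in[-1,1]$. Let $x^\sigma$ be the product of the weights along a run $\sigma$, and let $|\sigma|$ be its length. The *value* of $\mathcal A$ is
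$$\mathrm{val}_\vartheta(\mathcal A,x)=\sum_{\sigma\text{ accepting}}\vartheta^{|\sigma|}x^\sigma .$$
The series converges absolutely if $\vartheta>0$ is less than the reciprocal of the number of transitions.

### 4.3 Fraction Programs

**Definition 3 (Fraction Program).** A fraction program $\mathcal P$ has a start value $\xi=\ell/3$, where $\ell>3$ is prime, and rules $j=1,\dots,J$. Rule $j$ multiplies the current value by $\alpha_j=a_j/a'_j\geq 5/2$, where $a_j,a'_j$ are coprime odd positive integers. There are two kinds of rules.

- An *initial* rule is enabled only at $\xi$. We require $c_j=\alpha_j\xi$ to be an integer.
- An *ordinary* rule comes with an odd positive integer $z_j$. It is enabled exactly at those positive integers $k$ for which $\alpha_jk$ is an integer coprime to $z_j$.

The program is *$\varepsilon$-close* if all the numbers $\alpha_j$ and $9/\alpha_j$ lie in $(3-\varepsilon,3+\varepsilon)$.

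A *run* $\sigma$ of $\mathcal P$ is a nonempty finite sequence of rules that can be applied in turn from $\xi$. Its first rule is initial, the others are ordinary, and its final value $\mathrm{end}(\sigma)$ is an odd positive integer. For weights $x\in[-1,1]^J$ and $0<\theta<1/J$, the *total* of $\mathcal P$ is
$$\mathrm{tot}_\theta(\mathcal P,x)=\sum_{\sigma}\theta^{|\sigma|}x^\sigma .$$
This sum ranges over all runs, since a fraction program has no acceptance condition.

## 5 Analyzing Stationary Distributions of Random Affine Recursions

We first express the value of a counter automaton as the total of a fraction program. We then construct a recursion law for which $p^--1/2$ is a positive multiple of that total.

### 5.1 From counter automata to fraction programs

The following lemma is proved in the Appendix. It combines the usual prime encoding with a cancellation: each transition that does not accept receives a twin of opposite weight that leads to a dead end.

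**Lemma 1.** *From $\mathcal A$ and $\varepsilon$ one can compute an integer $L\ge2$ and an $\varepsilon$-close fraction program $\mathcal P$, with at least as many rules as $\mathcal A$ has transitions, and assign to each rule a weight of the form $\pm1$ or $\pm x_\tau$, so that the following hold.*

1. *The accepting runs of $\mathcal A$ correspond bijectively to a set of runs of $\mathcal P$. The correspondence preserves the product of weights and multiplies the length by $L$.*
2. *The remaining runs of $\mathcal P$ are partitioned into pairs. The runs in a pair differ only in their last rule, and their products of weights are opposite.*

*In particular, with these weights the total of $\mathcal P$ at any $\theta\in(0,1/J)$ equals $\mathrm{val}_{\theta^L}(\mathcal A,x)$.*

### 5.2 From fraction programs to stationary distributions

Fix an $\varepsilon$-close fraction program $\mathcal P$. We begin by choosing constants. Let
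$$\Gamma=\prod_{n\ge0}\frac{\sin(\pi\xi3^{-n})}{\pi\xi3^{-n}} .$$
No $\xi3^{-n}$ is an integer, and the factors are $1-O(9^{-n})$. So $\Gamma$ is a nonzero real number that can be computed to any precision. Compute its sign $\omega\in\{-1,1\}$ and a rational $\eta$ with
$$0<30\,\xi\eta<|\Gamma| .$$
Since $\xi>1$ and $|\Gamma|\le1$, we have $\eta<1/30$. Choose an odd integer $M$ that is at least $\eta^{-2}$ and at least each of the integers $a_j,a'_j,c_j,z_j$. Put
$$D=1\cdot3\cdot5\cdots M,\qquad N=4D^2,\qquad G=\tfrac1N\mathbb Z\cap[-\tfrac12,\tfrac12].$$
Let $\mathcal R$ be the set of positive integers with no prime factor less than or equal to $M$. It contains $1$, and all its other elements exceed $M$.

Let $U$ be the law obtained by rounding a uniform point of $[-\frac12,\frac12]$ to the nearest point of $G$. It has mass $1/(2N)$ at $\pm\frac12$ and mass $1/N$ at the other points of $G$. Its mean is zero, and $\widehat U(k)=[N\mid k]$ for integers $k$.

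To each rule we attach a function on the integers. In the products below, $p$ ranges over primes.
$$\varphi_j(k)=
\begin{cases}
[a_j\mid k]\ \displaystyle\prod_{p\mid 2z_j}\bigl(1-[p\mid k]\bigr) & \text{if $j$ is ordinary},\\[3ex]
-i\omega\,\chi(c_j)\chi(k)\,[c_j\mid k]\ \displaystyle\prod_{p\mid D}\bigl(1-[pc_j\mid k]\bigr) & \text{if $j$ is initial}.
\end{cases}$$
Every $\varphi_j$ vanishes on even integers. For odd $k>0$, the formulas have the following meaning.

- If $j$ is ordinary, then $\varphi_j(k)=1$ when $k/\alpha_j$ is an integer at which $j$ is enabled, and $\varphi_j(k)=0$ otherwise.
- If $j$ is initial, then $\varphi_j(k)=-i\omega\chi(m)$ when $k=c_jm$ with $m\in\mathcal R$, and $\varphi_j(k)=0$ otherwise.

**Lemma 2.** *For each rule $j$ one can compute a signed measure $w_j$ on $G$, with rational masses, total mass zero and first moment zero, such that $\widehat{w_j}(k)=\varphi_j(k)$ for all integers $k$.*

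*Proof.* For every divisor $a$ of $N$ we have $[a\mid k]=\frac1a\sum_{l=0}^{a-1}\mathbf e(kl/a)$. Also $i\chi(k)=\frac12(\mathbf e(k/4)-\mathbf e(-k/4))$. All divisors occurring in $\varphi_j$ divide $N$. Expanding the products therefore writes $\varphi_j$ as a rational linear combination of functions $k\mapsto\mathbf e(kg)$ with $g\in\frac1N\mathbb Z$. Reducing each $g$ modulo $1$ gives a signed measure on $G$ with the required transform. Its total mass is $\varphi_j(0)=0$. The measure $\delta_{1/2}-\delta_{-1/2}$ has first moment $1$, and its transform vanishes on $\mathbb Z$. Adding a suitable rational multiple of it makes the first moment zero. ∎

Choose a rational $\theta\in(0,1/(2J)]$ such that $\theta\alpha_j|w_j(\{g\})|<\eta/(4JN)$ for all $j$ and all $g\in G$. For $x\in[-1,1]^J$, define a measure on pairs $(\alpha,B)$ by
$$\rho_x=(1-\eta)\,\delta_3\otimes U+\frac{\eta}{2J}\sum_{j=1}^J(\delta_{\alpha_j}+\delta_{9/\alpha_j})\otimes U+\theta\sum_{j=1}^J x_j\alpha_j\,\delta_{\alpha_j}\otimes w_j. \tag{2}$$
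At each point $(\alpha_j,g)$, the $j$th term of the last sum is smaller in absolute value than the $j$th term of the first sum. The last sum has total mass zero. So $\rho_x$ is a recursion law, and it has the following properties.

- **(P1)** Its support is $\{3,\alpha_1,9/\alpha_1,\dots,\alpha_J,9/\alpha_J\}\times G$ for every $x$. This set is nondegenerate. The probabilities are affine functions of $x$ with rational coefficients.
- **(P2)** $\mathbb E\log\alpha=\log3$, because the last sum does not affect the law of $\alpha$.
- **(P3)** $|X_n|<1$, because $|B|\le\frac12$. Moreover $\mathbb EX_n=0$, because $\mathbb EB=0$ and $\mathbb EX_n=\mathbb E(1/\alpha)\,\mathbb EX_n+\mathbb EB$.

Fix $x$, and let $\mu$ be the stationary distribution of $\rho_x$. For an integer $k$, Equation (1) becomes
$$\widehat\mu(k)=[N\mid k]\ \mathbb E\,\widehat\mu(k/\alpha)+\theta\sum_{j=1}^Jx_j\alpha_j\varphi_j(k)\,\widehat\mu(k/\alpha_j). \tag{3}$$
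We solve this equation first at even and then at odd frequencies.

**Lemma 3.** *We have $\widehat\mu(k)=0$ for all even $k>0$. Consequently $\mu$ has a density bounded by $2$, and*
$$\sum_{k\ge1}|\widehat\mu(k/3)|^2\le3. \tag{4}$$

*Proof.* Let $k>0$ be even. All $\varphi_j(k)$ vanish, so $\widehat\mu(k)=0$ unless $N\mid k$. Every value of $\alpha$ is a quotient of odd integers whose numerator divides $N$. Hence, if $N\mid k$, each $k/\alpha$ is a smaller positive even integer. The first claim follows by induction.

It follows that $2X_0$ is uniformly distributed modulo $1$. So $\mu(E)\le2|E|$ for every Borel set $E$ contained in a half-open interval of length $\frac12$. Thus $\mu$ has a density $f\le2$, which vanishes outside $(-1,1)$. Parseval's identity on $[-\frac32,\frac32]$ gives $\sum_{k\in\mathbb Z}|\widehat\mu(k/3)|^2=3\int f^2\le6$. The terms for $k$ and $-k$ are equal, which proves (4). ∎

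Put $\psi(u)=\widehat\mu(u)/u$ for $u>0$. The next lemma shows that the odd frequencies carry one copy of the computation of $\mathcal P$ for each $m\in\mathcal R$.

**Lemma 4.** *For every integer $k\ge1$,*
$$\psi(k)=-i\omega\sum_{(\sigma,m)}\theta^{|\sigma|}x^\sigma\,\chi(m)\,\psi(\xi m), \tag{5}$$
*where the sum ranges over the pairs of a run $\sigma$ and a number $m\in\mathcal R$ with $\mathrm{end}(\sigma)\,m=k$.*

*Proof.* The sum is finite because every rule multiplies the value by at least $5/2$. For even $k$ it is empty, and Lemma 3 applies. For odd $k$ we use induction. Dividing (3) by $k$ gives
$$\psi(k)=\theta\sum_{j=1}^Jx_j\varphi_j(k)\,\psi(k/\alpha_j). \tag{6}$$
We show that the $j$th term of (6) is the part of (5) in which $\sigma$ ends with rule $j$.

Let $j$ be initial. The term is $-i\omega\theta x_j\chi(m)\psi(\xi m)$ if $k=c_jm$ with $m\in\mathcal R$, and is zero otherwise. This is the contribution of the run consisting of $j$ alone.

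Let $j$ be ordinary. Each $m\in\mathcal R$ is coprime to $a'_j$ and $z_j$. So, for any run $\sigma'$, rule $j$ is enabled at $\mathrm{end}(\sigma')\,m$ iff it is enabled at $\mathrm{end}(\sigma')$. If $\varphi_j(k)=0$, it follows that no run in (5) ends with $j$. If $\varphi_j(k)=1$, then $k'=k/\alpha_j$ is a smaller odd positive integer at which $j$ is enabled. Appending $j$ is then a bijection from the pairs $(\sigma',m)$ for $k'$ onto the pairs for $k$ whose run ends with $j$. The induction hypothesis for $k'$ gives the claim. ∎

The values $\widehat\mu(\xi m)$ in (5) are not known explicitly. We need only the sign of the following combination of them.

**Lemma 5.** *For every $\gamma\ge1$, the series*
$$\Lambda(\gamma)=\omega\sum_{m\in\mathcal R}\frac{\chi(m)\,\mathrm{Re}\,\widehat\mu(\xi m)}{m^\gamma}$$
*is positive, and $\sum_{m\in\mathcal R}|\widehat\mu(\xi m)|/m^\gamma\le2$.*

*Proof.* The numbers $\xi m$ are distinct positive multiples of $1/3$. By (4) and the Cauchy–Schwarz inequality,
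$$\sum_{m>M}\frac{|\widehat\mu(\xi m)|}{m^\gamma}\le\sqrt{3/M}\le2\eta .$$
This proves the second claim. For the first, it remains to show that the term with $m=1$ exceeds $2\eta$.

Let $B^\circ$ be uniform on $[-\frac12,\frac12]$. By (2), we can couple $(\alpha,B)$ with $B^\circ$ so that, with probability at least $1-\eta$, both $\alpha=3$ and $|B-B^\circ|\le2/N$ hold. Take independent copies $(\alpha_n,B_n,B_n^\circ)$ of this triple, and put $X^\circ_n=\sum_{l\ge0}3^{-l}B^\circ_{n-l}$. Then $|X_n^\circ|<1$ and $\mathbb E\,\mathbf e(\xi X^\circ_n)=\Gamma$.

The number $\Delta=\mathbb E|X_n-X_n^\circ|$ does not depend on $n$. Comparing one step of the two recursions gives
$$\Delta\le\Delta/3+2/N+2\eta .$$
Since $N\geq3/\eta$, this yields $\Delta\le4\eta$. Hence $|\widehat\mu(\xi)-\Gamma|\le2\pi\xi\Delta\le26\,\xi\eta$, and
$$\omega\,\mathrm{Re}\,\widehat\mu(\xi)\ge|\Gamma|-26\,\xi\eta>4\eta .$$
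So $\Lambda(\gamma)>2\eta$. ∎

We can now read the total of the program from a single stationary probability.

**Theorem 2.** *Let $\mathcal P$ be an $\varepsilon$-close fraction program, and let $\theta$ and $\rho_x$ be as in (2). For every $x\in[-1,1]^J$ there is a number $K(x)>0$ such that*
$$p^-(\rho_x)-\tfrac12=K(x)\cdot\mathrm{tot}_\theta(\mathcal P,x).$$

*Proof.* For $y\in(-1,1)$ we have $[y<0]=\{y\}-y$, where $\{y\}$ is the fractional part. By (P3), $p^-(\rho_x)=\mathbb E\{X_0\}$. The expansion
$$\{y\}-\frac12=-\sum_{k\ge1}\frac{\sin(2\pi ky)}{\pi k}$$
holds in $L^2(-1,1)$. Since $\mu$ has a bounded density, we may integrate it term by term:
$$p^-(\rho_x)-\frac12=-\frac1\pi\sum_{k\ge1}\mathrm{Im}\,\psi(k). \tag{7}$$
Now substitute (5). Every pair $(\sigma,m)$ occurs for exactly one $k$. The resulting double series converges absolutely, by Lemma 5 and $J\theta\le\frac12$. Using $-\mathrm{Im}(-iz)=\mathrm{Re}\,z$, we obtain
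$$p^-(\rho_x)-\frac12=\frac{\Lambda(1)}{\pi\xi}\sum_\sigma\theta^{|\sigma|}x^\sigma .$$
The factor $K(x)=\Lambda(1)/(\pi\xi)$ is positive by Lemma 5. ∎

### 5.3 Noise with a density

The construction does not need $B$ to be discrete. Call a recursion law *piecewise linear* if $\alpha$ takes finitely many rational values with rational probabilities and, given each value of $\alpha$, the variable $B$ has a continuous piecewise linear density whose graph has finitely many vertices, all rational.

**Theorem 3.** *From a counter automaton $\mathcal A$ and $\varepsilon$ one can compute a piecewise linear recursion law $\rho$ with $|\alpha-3|<\varepsilon$, $|B|\le1$ and $\mathbb E\log\alpha=\log3$, whose stationary distribution has a density bounded by $2$. It satisfies $p^-(\rho)>\frac12$ if $\mathcal A$ has an accepting run, and $p^-(\rho)=\frac12$ otherwise.*

*Proof.* Give every transition of $\mathcal A$ weight $1$. Let $\mathcal P$ and $x\in\{-1,1\}^J$ be the program and weights from Lemma 1. Take $\omega,\eta,M,N,U,\varphi_j,w_j$ as in Section 5.2.

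The measure $\frac14(2\delta_0-\delta_{1/N}-\delta_{-1/N})$ has transform $\sin^2(\pi k/N)$, which vanishes only when $N\mid k$. Convolution with it is therefore injective on the space of rational signed measures of total mass zero on $\frac1N\mathbb Z/\mathbb Z$. This space is finite-dimensional, so the convolution is bijective. Hence we can compute rational signed measures $\tilde w_j$ on $G$, of total mass zero, with
$$\widehat{\tilde w_j}(k)\,\sin^2(\pi k/N)=\varphi_j(k)\qquad(k\in\mathbb Z).$$
As in Lemma 2, we make their first moments zero.

In (2), replace $\alpha_jw_j$ by $\alpha_j^3\tilde w_j$. Choose a rational $\theta>0$ such that $\theta\alpha_j^3|\tilde w_j(\{g\})|<\eta/(4JN)$ for all $j,g$, and $\theta N^2\le1/(2J)$. Finally, add to $B$ an independent variable $V$, the sum of two independent uniform variables on $[-\frac1{2N},\frac1{2N}]$. The resulting law $\rho$ is piecewise linear. Properties (P2) and (P3) still hold, because $\mathbb EV=0$ and $\frac53(\frac12+\frac1N)<1$.

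For integers $k\ge1$ we have $\mathbb E\,\mathbf e(kV)=(N/(\pi k))^2\sin^2(\pi k/N)$, which vanishes when $N\mid k$. With $\tilde\theta=\theta N^2/\pi^2$, Equation (1) now gives
$$\psi(k)=\tilde\theta\sum_{j=1}^Jx_j\varphi_j(k)\,(k/\alpha_j)^{-2}\,\psi(k/\alpha_j)\qquad(k\ge1). \tag{8}$$
In particular $\widehat\mu$ vanishes at positive even integers, so all conclusions of Lemma 3 hold. The proof of Lemma 5 applies unchanged, since rounding and adding $V$ together move $B^\circ$ by less than $2/N$.

Equation (8) differs from (6) only in that $\tilde\theta$ replaces $\theta$, and each step is divided by the square of the frequency from which it starts. Consider a run $\sigma$ of length $T$ whose rules are applied at the values $u_0=\xi,u_1,\dots,u_{T-1}$. The induction of Lemma 4 gives (5) with $\theta^{|\sigma|}$ replaced by $\tilde\theta^{\,T}\prod_{l<T}(u_lm)^{-2}$. Substituting into (7), we get the absolutely convergent series
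$$p^-(\rho)-\frac12=\sum_\sigma x^\sigma K_\sigma,\qquad K_\sigma=\frac{\tilde\theta^{\,T}\,\Lambda(1+2T)}{\pi\xi\,(u_0\cdots u_{T-1})^2}>0 .$$
The number $K_\sigma$ does not depend on the last rule of $\sigma$. So the pairs in Lemma 1(2) cancel, and one positive term remains for each accepting run of $\mathcal A$. ∎

### 5.4 Computability

We return to laws with finite support. To keep the support fixed, we use a single automaton and encode the input in two of its weights. Let $H\subseteq\{1,2,\dots\}$ be the halting set, and let $d_1,d_2,\dots$ be a computable enumeration of $H$.

**Lemma 6.** *There is a counter automaton $\mathcal A$, with each weight equal to $1$, $-1$, $s$ or $-t$ for two parameters $s,t$, that has the following property. Let $\vartheta>0$ be rational and at most half the reciprocal of the number of transitions. From $d\ge1$ one can compute a rational point $(s_d,t_d)\in[0,1]^2$ at which $\mathrm{val}_\vartheta$ is positive if $d\in H$, and zero if $d\notin H$.*

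*Proof.* Weights that are not mentioned equal $1$. Put $s_l=\vartheta^{4l+2}$ for $l\ge1$.

We first describe a block, which is entered with a value $l$ in one counter and with a spare counter at zero. Its entry state has two $\mathsf{nop}$ transitions. The first has weight $s$ and leads directly to the exit. The second has weight $-1$ and starts a deterministic routine that moves the $l$ units to the spare counter, moves them back, and exits. This routine takes $4l+2$ transitions, including its two zero tests. Both branches end in the same configuration, so a passage through the block contributes the factor $\vartheta(s-s_l)$.

From $q_{in}$, one $\mathsf{nop}$ transition of weight $-t$ leads to $q_{acc}$, and another of weight $1$ leads to the main part. The main part chooses a number $n\ge1$ by incrementing a counter $n$ times, in exactly one way for each $n$. It then computes $d_n$, passes through the block twice for each $l\in\{1,\dots,n\}\setminus\{d_n\}$, and accepts. Apart from the choice of $n$ and the choices in the blocks, it is deterministic. Let $T_n\ge n$ be the number of its transitions taken outside the blocks. This number is computable from $n$, and
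$$\mathrm{val}_\vartheta=\vartheta\Bigl(-t+\sum_{n\ge1}\vartheta^{T_n}P_n(s)\Bigr),\qquad P_n(s)=\prod_{1\le l\le n,\ l\ne d_n}(s-s_l)^2 .$$

Given $d$, let $t_d$ be the sum of $\vartheta^{T_n}P_n(s_d)$ over all $n<d$ with $d_n\ne d$. This is a computable rational number. It lies in $[0,1]$ because $0\le P_n(s_d)\le1$ and $\vartheta\le\frac12$. If $n\ge d$ and $d_n\ne d$, then $P_n(s_d)=0$. So the value at $(s_d,t_d)$ is
$$\vartheta\sum_{n:\ d_n=d}\vartheta^{T_n}P_n(s_d).$$
Every term of this sum is positive because the $s_l$ are distinct. The sum is nonempty iff $d\in H$. ∎

**Theorem 4.** *For every $\varepsilon$ there is a family $(\rho_{s,t})_{s,t\in[0,1]}$ of recursion laws of the form (2), affine in $(s,t)$ with rational coefficients, such that*
$$\{(s,t)\in[0,1]^2\cap\mathbb Q^2:\ p^-(\rho_{s,t})>\tfrac12\}$$
*is $\Sigma^0_1$-complete. All these laws have the same finite rational support, and their stationary distributions have densities bounded by $2$. The reduction from $H$ produces only instances with $p^-\ge\frac12$.*

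*Proof.* Apply Lemma 1 to the automaton of Lemma 6. Each rule of the resulting program has weight $\pm1$, $\pm s$ or $\pm t$. Let $\rho_{s,t}$ be the law (2) for these weights. The claims about the support, the coefficients and the densities follow from (P1) and Lemma 3.

By Theorem 2 and Lemma 1, $p^-(\rho_{s,t})-\frac12$ is a positive multiple of $\mathrm{val}_\vartheta$, where $\vartheta=\theta^L\le1/(2J)$. By Lemma 6, the map $d\mapsto(s_d,t_d)$ is the required reduction. The set is recursively enumerable by Proposition 1. ∎

## 6 Three-Dimensional Probabilistic Piecewise Constant Derivative Systems

We now recall the model of [8] and show that stability of the robot is governed by $p^-$.

### 6.1 Formal Definition

**Definition 4 (PPCD [8]).** A PPCD in $\mathbb R^3$ has a finite set of locations. Each location $q$ has a polyhedral cone $\mathit{Inv}(q)$ and a vector $\mathit{Flow}(q)$. An edge $(q,f,\nu)$ attaches a distribution $\nu$ on locations to a facet $f$ of $\mathit{Inv}(q)$. There is at most one edge for each pair $(q,f)$.

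In location $q$, the continuous state moves in the direction $\mathit{Flow}(q)$ until it next reaches the boundary of $\mathit{Inv}(q)$. The edge at the facet it has reached selects the next location, and the continuous state is not reset. A *path* is the sequence of states $(q_n,\mathbf x_n)$ at these switches.

**Definition 5 (Almost Sure Stability [8]).** A PPCD is almost surely stable from a given initial state if $\|\mathbf x_n\|_\infty\to0$ with probability one.

For an error law $\rho$, let $\mathcal H(\rho)$ be the robot of Section 3. If $\rho$ has finite support, this is a PPCD. It has one location for each octant other than $R_4$, and one location with invariant $R_4$ and flow $v(\alpha,b)$ for each point of the support. Each facet toward which a flow points leads to the neighboring octant. If that octant is $R_4$, the location is chosen according to $\rho$. For other error laws we define paths and stability in the same way. Initial points always lie in $\Phi$, with initial location $R_1$.

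### 6.2 Stability of the Spatial Robot

We first compute one lap. To a point $(r,0,-h)\in\Phi$ we associate its *offset* $y=h/r-1$.

**Lemma 7 (Return Map).** *Suppose that the robot enters $R_1$ at $(r,0,-h)\in\Phi$ with offset $y\ne0$, and that its next heading in $R_4$ is $v(\alpha,b)$. Then it returns to $\Phi$ at a point with first coordinate $r'$ and offset $y'$ given by*
$$r'=\alpha\,9^{-[y<0]}\,r,\qquad y'=y/\alpha+b .$$
*Every switching point in between lies on exactly one coordinate plane and has norm at most $\max(r,h)$.*

*Proof.* If $h>r$, the robot crosses $R_1,R_2,R_3$ along
$$(r,0,-h)\to(0,r,r-h)\to(-r,0,r-h)\to(0,-r,-h).$$
If $h<r$, it crosses $R_1,R_5,R_6,R_7,R_3$ along
$$\begin{aligned}(r,0,-h)&\to(r-h,h,0)\to(r-h,0,h)\to\bigl(0,-\tfrac{r-h}9,h\bigr)\\&\to\bigl(-\tfrac h9,-\tfrac{r-h}9,0\bigr)\to\bigl(0,-\tfrac r9,-\tfrac h9\bigr).\end{aligned}$$
Each displacement is a positive multiple of the heading in Table 1. Its endpoints lie in the relative interiors of two different facets of the octant, so the robot meets no boundary in between.

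In both cases the robot enters $R_4$ at $9^{-[y<0]}(0,-r,-h)$. It leaves $R_4$ at
$$9^{-[y<0]}\bigl(\alpha r,\ 0,\ -h-(\alpha-1+\alpha b)r\bigr).$$
This point lies in $\Phi$ because $\alpha-1+\alpha b>0$ for every error law. Its offset is $y/\alpha+b$. ∎

Given an initial point with offset $y_0$, put $y_n=y_{n-1}/\alpha_n+b_n$, where $(\alpha_n,b_n)$ is the $n$th error. We call the initial point *admissible* if, with probability one, no $y_n$ is zero. If $\rho$ has finite support, this means that no execution meets a coordinate axis. In that case all initial points outside countably many rays are admissible, since each finite sequence of errors sends exactly one real number $y_0$ to zero.

Every error law is a recursion law, with $B=b$. We define the *effective weight* of one lap as
$$W(\rho)=\mathbb E\log\alpha-p^-(\rho)\log9 .$$

**Theorem 5 (Characterization of Stability).** *Let $\rho$ be a regular error law, and let the initial point be admissible. If $r_n$ is the first coordinate after $n$ laps, then $\frac1n\log r_n\to W(\rho)$ almost surely. The path of $\mathcal H(\rho)$ converges to $0$ with probability one if $W(\rho)<0$, and with probability zero otherwise.*

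*Proof.* Extend the errors to an i.i.d. sequence indexed by $\mathbb Z$, and define $X_n$ as in Definition 1. Then $|y_n-X_n|\le C(2/5)^n$ for a constant $C$. In particular $y_n$ is bounded. By Lemma 7, the path converges to $0$ iff $r_n\to0$.

The indicators $[y_n<0]$ and $[X_n<0]$ can differ only if $|X_n|\le C(2/5)^n$. By regularity, these events have summable probabilities. By the Borel–Cantelli lemma, almost surely only finitely many of them occur. Put
$$Z_n=\log\alpha_n-[X_{n-1}<0]\log9 .$$
Lemma 7 shows that $\log r_n-(Z_1+\dots+Z_n)$ is almost surely eventually constant.

The sequence $Z_n$ is bounded, stationary and ergodic, with mean $W(\rho)$. The ergodic theorem gives the first claim and settles the cases $W(\rho)\ne0$. If $W(\rho)=0$, the averages of the $Z_n$ tend to zero almost surely. Theorem 1, applied to $-Z_n$, then shows that $Z_1+\dots+Z_n\to-\infty$ has probability zero. ∎

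Combining this characterization with Theorem 4 gives the main result.

**Theorem 6.** *Almost sure stability of three-dimensional PPCDs with rational data is undecidable. More precisely, for every rational $\varepsilon\in(0,\frac14]$ there are a finite set $S\subset\mathbb Q^2$ and a family $(\rho_{s,t})_{s,t\in[0,1]}$ of $\varepsilon$-small error laws with the following properties.*

1. *Every $\rho_{s,t}$ has support exactly $S$, and its stationary distribution has a bounded density. The probabilities are affine functions of $(s,t)$ with rational coefficients.*
2. *No execution of $\mathcal H(\rho_{s,t})$ from $(8,0,-9)$ meets a coordinate axis.*
3. *The set of rational $(s,t)\in[0,1]^2$ for which $\mathcal H(\rho_{s,t})$ is almost surely stable from $(8,0,-9)$ is $\Sigma^0_1$-complete. The reduction from the halting problem produces only instances with $W\le0$.*
4. *The set in (3) is unchanged if $(8,0,-9)$ is replaced by any point of $\Phi$ outside a fixed countable union of rays.*

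*Proof.* Take the family of Theorem 4 and put $b=3^{-k}B$, where $k$ is an integer with $3^{-k}<\varepsilon$. This gives $\varepsilon$-small error laws satisfying item 1, and it does not change $p^-$. The laws are regular because their stationary densities are bounded.

The point $(8,0,-9)$ has offset $y_0=1/8$. Every value of $\alpha$ is a quotient of odd integers. Every value of $b$ has $2$-adic valuation at least $-2$, because $N$ is four times an odd number. By induction, every $y_n$ has $2$-adic valuation exactly $-3$, and so is nonzero. Lemma 7 now gives item 2.

By (P2),
$$W(\rho_{s,t})=-\bigl(p^-(\rho_{s,t})-\tfrac12\bigr)\log9 .$$
By Theorem 5, the robot is almost surely stable from an admissible point iff $p^-(\rho_{s,t})>\frac12$. So Theorem 4 gives item 3. The inadmissible points form a countable union of rays that depends only on $S$, which gives item 4. ∎

One parameter would not suffice.

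**Proposition 2.** *Let $(\rho_s)_{s\in[0,1]}$ be a fixed family of error laws, affine in $s$ with rational coefficients, all having the same finite nondegenerate rational support. Fix an admissible initial point. Then the set of rational $s\in[0,1]$ for which $\mathcal H(\rho_s)$ is almost surely stable is decidable.*

*Proof.* By Proposition 1 and Theorem 5, we must decide whether $W(\rho_s)<0$. The function $s\mapsto W(\rho_s)$ is real-analytic on a neighborhood of $[0,1]$. If it vanishes identically, the set is empty. Otherwise it has finitely many zeros in $[0,1]$. An algorithm for this family stores the rational ones and rejects them. At any other rational $s$, it approximates $W(\rho_s)$ until the sign is known. ∎

Finally, undecidability does not depend on the error having only finitely many values.

**Theorem 7.** *Fix a rational $\varepsilon\in(0,\frac14]$. It is undecidable, given an $\varepsilon$-small piecewise linear error law $\rho$, whether $\mathcal H(\rho)$ is almost surely stable from $(8,0,-9)$.*

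*Proof.* Given a counter automaton, take the law of Theorem 3 and put $b=3^{-k}B$ with $3^{-k}<\varepsilon$. The resulting error law $\rho$ is $\varepsilon$-small, piecewise linear and regular. The initial point is admissible, because $y_0\ne0$ and $y_n$ has a density for every $n\ge1$. As before, $W(\rho)=-(p^-(\rho)-\frac12)\log9$. By Theorems 3 and 5, the robot is almost surely stable iff the automaton has an accepting run. ∎

## 7 Conclusion

The exact analysis of almost sure stability for planar PPCDs cannot be carried over to dimension three, even for a robot on the octants with small independent errors in a single octant. Stability is still determined by the sign of a stationary average, but this average can encode an arbitrary computation.

The result concerns the exact boundary of stability. For our robots with finite nondegenerate rational error laws and admissible initial points, approximation decides every instance with $W\ne0$. We have not addressed absolute stability, which requires every execution to converge and is the same for all instances of Theorem 6. The construction also needs $\alpha$ to take several values, and it needs these values to be atoms of the error law. We leave open the case of constant $\alpha$ and the case in which $(\alpha,b)$ has a joint density.

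## Appendix

### Proof of Proposition 1

For $a=(\alpha,B)\in S$, let $f_a(y)=y/\alpha+B$, and let $p_a>0$ be the probability of $a$. For a word $w=a_1\cdots a_n$, put $f_w=f_{a_1}\circ\dots\circ f_{a_n}$ and $p_w=p_{a_1}\cdots p_{a_n}$. Let $I=[-2\max|B|,\,2\max|B|]$. This interval contains the support of $\mu$ and is mapped into itself by every $f_a$.

*Regularity.* Choose two of the maps, $f$ and $g$, with different fixed points. For some $n$, the intervals $f^n(I)$ and $g^n(I)$ are at a positive distance $u_0$. Let $Q(u)$ be the supremum of $\mu(E)$ over intervals $E$ of length at most $u$, and let $A$ be the largest value of $\alpha$. We have
$$\mu(E)=\sum_{|w|=n}p_w\,\mu(f_w^{-1}E).$$
An interval of length less than $u_0$ misses $f^n(I)$ or $g^n(I)$, so at least one term vanishes. Hence
$$Q(u)\le\bigl(1-(\min_ap_a)^n\bigr)\,Q(A^nu)\qquad(0<u<u_0).$$
Iterating this inequality gives $Q(u)\le Cu^\gamma$ for some $C,\gamma>0$.

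*Computability.* The variable $X_0$ is the unique point in the nested intervals $f_w(I)$, where $w$ ranges over the prefixes of an i.i.d. infinite word. Let $\mathcal T$ be the set of words $w$ such that $f_w(I)\subset(-\infty,0)$ and no proper prefix of $w$ has this property. This set is decidable and depends only on $S$. We have $X_0<0$ iff some prefix lies in $\mathcal T$. So
$$p^-(\rho)=\sum_{w\in\mathcal T}p_w .$$
The partial sums approximate $p^-(\rho)$ from below. In the same way we approximate $\mu((0,\infty))$ from below. These two numbers add up to $1$ by regularity, so $p^-(\rho)$ can be computed to any precision.

*Analyticity.* If the prefix that lies in $\mathcal T$ has length greater than $n$, then the interval at level $n$ contains both $X_0$ and $0$. This implies $|X_0|\le|I|(2/5)^n$. By regularity,
$$\sum_{w\in\mathcal T,\ |w|>n}p_w\le C'(2/5)^{\gamma n}.$$
Choose $\lambda>1$ with $\lambda(2/5)^\gamma<1$. The power series $\sum_{w\in\mathcal T}z_w$ then converges uniformly for complex vectors $z$ with $|z_a|\le\lambda p_a$ for all $a$. It defines a holomorphic function near $p$, which agrees with $p^-$ on positive probability vectors. ∎

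### Proof of Lemma 1

Choose distinct primes $p_\kappa\ge5$, one for each counter. Define the *factor* of an operation by
$$u(\mathsf{inc}_\kappa)=p_\kappa,\qquad u(\mathsf{dec}_\kappa)=1/p_\kappa,\qquad u(\mathsf{zero}_\kappa)=u(\mathsf{nop})=1 .$$
Choose a rational $\lambda>1$ with $[3\lambda^{-2},3\lambda^2]\subset(3-\varepsilon,3+\varepsilon)$. Then choose $L\ge2$ with $\lambda^L\ge p_\kappa$ for all $\kappa$.

*Subdividing transitions.* Replace each transition $\tau=(q,\mathit{op},q')$ by a chain of $L$ transitions through $L-1$ new states. The first $L-1$ transitions perform $\mathsf{nop}$ and have weight $1$. The last performs $\mathit{op}$ and has weight $x_\tau$. This preserves accepting runs and their products of weights, and multiplies their lengths by $L$. Afterwards no transition is a self-loop, and all transitions leaving $q_{in}$ perform $\mathsf{nop}$.

Give every old state the level $\mathrm{lev}(q)=1$, and give the $l$th new state of the chain above the level $u(\mathit{op})^{l/L}$. Every transition $(q_1,\mathit{op}_1,q_2)$ in this chain then satisfies
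$$u(\mathit{op}_1)\,\frac{\mathrm{lev}(q_2)}{\mathrm{lev}(q_1)}=u(\mathit{op})^{1/L}\in[\lambda^{-1},\lambda]. \tag{9}$$

*Adding twins.* For each transition $(q,\mathit{op},q')$ of the subdivided automaton with $q'\ne q_{acc}$, add a twin $(q,\mathit{op},q'')$ of opposite weight. Here $q''$ is a new state with the same level as $q'$ and no outgoing transitions. Call the result $\mathcal A'$. The bound in (9) also holds for twins.

A twin is enabled exactly when its original is, and it can occur only at the end of a run. So exchanging the last transition with its partner partitions the non-accepting runs of $\mathcal A'$ into pairs with opposite products of weights. The accepting runs are unchanged.

*Encoding configurations.* By the prime number theorem, the number of primes in $[Y,\lambda Y]$ tends to infinity with $Y$. So for a large enough integer $Y$ we can find distinct primes
$$\ell_q\in[\,Y\,\mathrm{lev}(q),\ \lambda Y\,\mathrm{lev}(q)\,],$$
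one for each state of $\mathcal A'$, all larger than $3$ and than every $p_\kappa$. Put $\xi=\ell_{q_{in}}/3$. For each transition $(q,\mathit{op},q')$ of $\mathcal A'$, create a rule with the same weight and with ratio
$$\alpha=3\,u(\mathit{op})\,\ell_{q'}/\ell_q .$$
If $q=q_{in}$, the rule is initial, and $\alpha\xi=\ell_{q'}$ is an integer. Otherwise the rule is ordinary, with $z=p_\kappa$ if $\mathit{op}=\mathsf{zero}_\kappa$ and $z=1$ in the other cases. By (9), every ratio lies in $[3\lambda^{-2},3\lambda^2]$. This interval is invariant under $\alpha\mapsto9/\alpha$, so the resulting program $\mathcal P$ is $\varepsilon$-close.

Suppose that after $T\ge1$ steps $\mathcal A'$ is in state $q$ with counter values $n_\kappa$. Represent this configuration by the integer
$$3^{T-1}\,\ell_q\prod_\kappa p_\kappa^{\,n_\kappa}.$$
Since there are no self-loops, the prime of the source state of a transition does not cancel in its ratio. So integrality of the next value checks the source state and, for a decrement, that the counter is positive. Coprimality with $z$ checks the zero test. Thus a rule is enabled at this integer iff its transition is enabled at the configuration, and applying the rule gives the integer representing the next configuration.

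By induction, the runs of $\mathcal P$ are exactly the runs of $\mathcal A'$, which proves items 1 and 2. For $\theta<1/J$ the total converges absolutely and the pairs cancel, leaving $\mathrm{val}_{\theta^L}(\mathcal A,x)$. ∎
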